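# Exact Stability Conditions for Power-Scheduled Kalman Filtering with Data Packet Drops, Without the Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless sensor can save energy by sending a measurement component at high power only when its normalized innovation is large, and otherwise at low power, at the risk of a packet drop. Wang, Chen, Sun and Cai analyzed the resulting sequential Kalman filter under a Gaussian approximation. They obtained a sufficient and a necessary stability condition, which do not match. This paper closes the gap and removes the approximation. We consider a controllable and observable linear Gaussian system with any number of outputs and diagonal measurement noise covariance. Feedback and high-power transmissions are reliable, and low-power packets are dropped independently with a probability in $(0,1)$. We give finitely many explicit inequalities that are necessary and sufficient for any prescribed moment of the true estimation error to be bounded, boundary cases included. If one of them fails, no estimator using the same received data keeps that moment bounded. With one factor per output changed, the same test is exact for the covariance recursion of the approximate model.

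## I. Introduction

Battery-powered sensors spend much of their energy on communication, so expensive transmissions should be reserved for informative measurements. The schedulers of Wu et al. [2] and You and Xie [3] do this by comparing the normalized innovation with a threshold. Wang, Chen, Sun and Cai [1] applied the idea to each measurement component separately, with two power levels and a lossy low-power link.

The main theorem of [1] extends the method of Sinopoli et al. [4]. If a certain matrix inequality is feasible, then a composed modified algebraic Riccati equation (MARE) converges, and this bounds the expected covariance. A second theorem gives a necessary condition involving the spectral radius. The two conditions can be far apart. Both also assume a Gaussian predicted density, which makes packet losses independent over time. In the actual loop the losses depend on the error, and the matrix computed by the filter is not the true error covariance.

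Sharp conditions are known when losses are independent of the state. Mo and Sinopoli [5] treated non-degenerate systems. Park and Sahai [6] treated general systems and parallel erasure channels by means of eigenvalue cycles. Marelli et al. [7] allowed random measurement equations, leaving only the boundary undecided. For state-dependent transmissions, Han et al. [8] preserve Gaussianity by changing to a randomized trigger, and Xu, Mo and Xie [9] add packet drops to such a trigger. Trimpe [10] bounds the true error for a fixed gain and a fixed, unnormalized threshold. None of these results determines when the filter of [1] is stable.

Under the system and network assumptions of [1], this paper makes two contributions.

1. For the actual closed loop and every $s>0$, condition (11) below is necessary and sufficient for a bounded $2s$-th moment of the true error. The matrix $A$ may be singular or non-diagonalizable and may have eigenvalue cycles. With the scheduler unchanged, necessity applies to every estimator, including the exact conditional mean.

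2. For the independent-loss model analyzed in [1], the same condition with different weights is necessary and sufficient for a bounded $s$-th moment of the covariance. The sufficient condition of [1] turns out to guarantee true mean square stability, but it is conservative. The necessary condition of [1] is not necessary for the actual loop.

Several ideas are borrowed. Grouping time by eigenvalue cycles follows [6]. Volume counting on invariant and unobservable subspaces is familiar from data-rate theorems [11], [12]. A missing packet acts as a noisier measurement in [8] and as a bounded disturbance in [10]. Lemma 1 uses a standard perturbation from nonlinear Perron–Frobenius theory [13], and Lemma 2 is a state-dependent drift condition in the sense of [14].

Section II gives the model, and Section III describes the filter and its elementary properties. Section IV proves the sufficient and the necessary condition. Section V concludes.

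*Notations:* A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the spectral norm. Matrix inequalities refer to the semidefinite order. The orthogonal projector onto a subspace $N$ is $\Pi_N$, and $\Pi_N^\perp=I-\Pi_N$. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X1_{\mathcal E}]$. The letters $c,c'$ denote positive nonrandom constants that may change from one occurrence to the next.

## II. Problem Formulation and Preliminaries

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The vectors $w(k)\sim\mathcal N(0,Q)$, $v(k)\sim\mathcal N(0,R)$ and $x(0)\sim\mathcal N(\hat x_0,P_0)$ are all independent, and $P_0>0$. The following assumptions hold throughout.

**Assumption 1.** The pairs $(A,Q^{1/2})$ and $(C,A)$ are controllable and observable, respectively.

**Assumption 2.** $R=\operatorname{diag}(R_0,\dots,R_{m-1})>0$.

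Let $C_0,\dots,C_{m-1}$ be the rows of $C$. Component $i$ of $y(k)$ is handled in *slot* $j=km+i$, and all parameters indexed by $i$ are extended periodically to slots. Put $(A_j,Q_j)=(A,Q)$ if $i=m-1$ and $(A_j,Q_j)=(I,0)$ otherwise. Then
$$x_{j+1}=A_jx_j+w_j,\qquad y_j=C_jx_j+v_j, \tag{1}$$
where $w_j\sim\mathcal N(0,Q_j)$ and $v_j\sim\mathcal N(0,R_j)$. Write $A_{k,j}=A_{k-1}\cdots A_j$ and $\bar C_j=C_jA_{j,0}$.

Let $p$ be the least positive integer such that $(\mu/\mu')^p=1$ whenever $\mu,\mu'$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. Put $B=A^p$ and $M=pm$. A *frame* consists of the slots $kM,\dots,kM+M-1$, and a *window* consists of $n$ consecutive frames. Note that $\bar C_{kM+r}=\bar C_rB^k$.

For $S\subseteq\{0,\dots,M-1\}$, define the $B$-invariant subspace
$$N_S=\{x:\ \bar C_rB^kx=0\ \text{ for all } r\in\{0,\dots,M-1\}\setminus S,\ 0\le k<n\}. \tag{2}$$
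It consists of the states that are invisible when the positions $S$ of every frame are lost. Let $\alpha_{S,1}\ge\alpha_{S,2}\ge\cdots$ be the moduli of the eigenvalues of $B|_{N_S}$, with multiplicity, and set
$$\Gamma_S=\max_{1\le d\le\dim N_S}\Big(\prod_{l=1}^d\alpha_{S,l}^2\prod_{r\in S}(1-\nu_r)\Big)^{1/d},\qquad \bar\Gamma_S=\max_{S'\subseteq S}\Gamma_{S'}. \tag{3}$$
Here $\nu_r\in(0,1)$ are filter parameters introduced below. We put $\Gamma_S=0$ if $N_S=\{0\}$. By observability, $\Gamma_\emptyset=0$.

We use the following form of the Skolem–Mahler–Lech theorem [15]. *Let $u(k)=\sum_i p_i(k)\mu_i^k$ be a finite sum, with distinct nonzero complex $\mu_i$ and polynomials $p_i$ that are not all zero. If no ratio of two distinct $\mu_i$ is a root of unity, then $u(k)=0$ for only finitely many integers $k\ge0$.* By the choice of $p$, each sequence $(\bar C_rB^kx)_{k\ge n}$ therefore vanishes identically or has finitely many zeros.

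## III. Power Scheduling and Sequential Kalman Filtering

Fix thresholds $\eta_i>0$, parameters $\nu_i\in(0,1)$ and a low-power arrival probability $\beta\in(0,1)$. Let $b_j$ be i.i.d. Bernoulli variables with mean $\beta$, independent of the plant. Before slot $j$ the estimator holds $\hat x_j$ and $P_j$. Put
$$e_j=x_j-\hat x_j,\quad z_j=C_je_j+v_j,\quad \sigma_j^2=C_jP_jC_j'+R_j,\quad K_j=P_jC_j'/\sigma_j^2. \tag{4}$$
The sensor learns $C_j\hat x_j$ and $\sigma_j$ through reliable feedback. If $|z_j|>\eta_j\sigma_j$, it uses high power and $y_j$ arrives. Otherwise $y_j$ arrives exactly when $b_j=1$. Thus
$$\text{slot } j \text{ is lost}\iff b_j=0\ \text{ and }\ |z_j|\le\eta_j\sigma_j. \tag{5}$$
With $t_j=1$ for a received slot and $t_j=\nu_j$ for a lost slot, the filter is
$$\hat x_{j+1}=A_j\big(\hat x_j+1_{\{j\text{ received}\}}K_jz_j\big), \tag{6}$$
$$P_{j+1}=A_jg_{j,t_j}(P_j)A_j'+Q_j,\qquad g_{j,t}(X)=X-t\,\frac{XC_j'C_jX}{C_jXC_j'+R_j}. \tag{7}$$
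Algorithm 1 of [1] is the case
$$\nu_i=\sqrt{2/\pi}\;\eta_ie^{-\eta_i^2/2}/\psi_i,\qquad \psi_i=\Pr\{|\mathcal N(0,1)|\le\eta_i\}. \tag{8}$$

We call (4)–(7) the **closed loop**. In the **independent-loss model**, (7) is instead driven by independent losses with $m$-periodic probabilities $q_j\in(0,1)$. The Gaussian approximation in [1] leads to this model with $q_j=(1-\beta)\psi_j$.

A *pattern* is a fixed assignment of "received" or "lost" to the slots. It determines all $P_j$. For a given pattern, put
$$\tilde R_j=R_j+(t_j^{-1}-1)\sigma_j^2,\quad L_j=t_jA_jK_j,\quad F_j=A_j-L_jC_j,\quad \Phi_{k,j}=F_{k-1}\cdots F_j.$$
Then (7) is the ordinary Kalman recursion for (1) with measurement variances $\tilde R_j\ge R_j$. We call this Gaussian model the *auxiliary model* of the pattern. In particular,
$$P_{j+1}=F_jP_jF_j'+\tilde R_jL_jL_j'+Q_j. \tag{9}$$

We also need a noise-free recursion. Given $X_0\ge0$ and a set $D$ of slots, put $\tau_j^2=\bar C_jX_j\bar C_j'$ and
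$$X_{j+1}=\begin{cases}X_j-\nu_jX_j\bar C_j'\bar C_jX_j/\tau_j^2,& j\in D,\ \tau_j>0,\\ X_j,&\text{otherwise,}\end{cases}\qquad Y_j=A_{j,0}X_jA_{j,0}'. \tag{10}$$
Then $Y_j$ solves (7) with $Q=0$, $R=0$ and $t_j=\nu_j1_{\{j\in D\}}$, where $0/0$ is read as $0$. Each nontrivial step satisfies $(1-\nu_j)X_j\le X_{j+1}\le X_j$. It preserves the range of $X_j$ and multiplies the determinant on that range by $1-\nu_j$.

**Proposition 1.** The following hold, with constants independent of the slot and the pattern.

1. The matrix $g_{j,t}(X)$ is nondecreasing in $X$ and $R_j$ and nonincreasing in $t\in[0,1]$. It is continuous along decreasing sequences of $(X,R_j)$, including those with $R_j\downarrow0$.
2. Let $\Sigma_*$ be the covariance of the state at the end of a window, given the state at its start and all its measurements. Then $\Sigma_*>0$. Moreover, $P_j\ge c_0I$ for some $c_0>0$.
3. Put $f_j=1-t_jC_jP_jC_j'/\sigma_j^2$, which equals $R_j/\sigma_j^2$ in a received slot. For some $c_1\ge1$,
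$$P_{j+1}\ge f_jA_jP_jA_j',\qquad \|P_{j+1}\|\le c_1\|P_j\|,\qquad \det P_{j+1}\le c_1f_j\det P_j.$$
4. Put $u_j=P_j^{-1/2}e_j$ and $\hat F_j=P_{j+1}^{-1/2}F_jP_j^{1/2}$. In a slot governed by (5),
$$u_{j+1}=\hat F_ju_j+\zeta_j,\qquad \|\hat F_j\|\le1,\qquad |\zeta_j|\le c(1+|w_j|+|v_j|).$$

*Proof.* 1) For every row $a$,
$$a\,g_{j,t}(X)a'=(1-t)aXa'+t\inf_{\ell\in\mathbb R}\big\{(a-\ell C_j)X(a-\ell C_j)'+\ell^2R_j\big\}.$$
The monotonicity claims follow. Continuity holds because infima commute with decreasing limits.

2) An update with $R_j>0$ preserves the range of a covariance. Hence the range of $\Sigma_*$ is the reachable subspace, which is $\mathbb R^n$. By 1), $P_{kM}\ge\Sigma_*$ for $k\ge n$. Since $[A\ \ Q^{1/2}]$ has full row rank, (7) preserves positive definiteness. Together with monotonicity, this covers the first window and the slots inside a frame.

3) The matrix $g=g_{j,t_j}(P_j)$ satisfies $f_jP_j\le g\le P_j$, $\det g=f_j\det P_j$ and $g\ge g_{j,1}(c_0I)>0$. The ordered eigenvalues therefore obey $\lambda_l(P_{j+1})\le\|A_j\|^2\lambda_l(g)+\|Q\|\le c\lambda_l(g)$.

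4) We have $e_{j+1}=F_je_j+w_j-L_jv_j+1_{\{j\text{ lost}\}}L_jz_j$. By (9), $\|\hat F_j\|\le1$ and $|P_{j+1}^{-1/2}L_j|\le\tilde R_j^{-1/2}$. In a lost slot, $|z_j|\le\eta_j\sigma_j\le c\tilde R_j^{1/2}$. ∎

## IV. Statistical Properties and Sufficient, Necessary Stability Conditions

For the closed loop, define
$$q_j=(1-\beta)\sqrt{1-\nu_j}.$$
For the independent-loss model, $q_j$ remains the loss probability. In both cases put $q_S=\prod_{r\in S}q_r$. For $s>0$, the stability condition is
$$\boxed{\;q_S\,\Gamma_S^{\,s}<1\quad\text{for every }S\subseteq\{0,\dots,M-1\}.\;} \tag{11}$$
Mean square stability corresponds to $s=1$.

Let $\mathcal P$ be the countable set of matrices that some pattern produces at a frame boundary. In the lemmas we restart the clock at a frame boundary, so the initial matrix may be any $P\in\mathcal P$. The first lemma bounds the growth of a covariance that is large only along a subspace.

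**Lemma 1.** Let $N$ be a subspace with $B^nN\subseteq N_S$, and let $\rho>\bar\Gamma_S$. For every sufficiently large $T$ there is $\varepsilon>0$ such that, for every pattern,
$$\|P\|\le\lambda,\quad 1+\|\Pi_N^\perp P\Pi_N^\perp\|\le\varepsilon\lambda\quad\Longrightarrow\quad\|P_{TM}\|\le\rho^T\lambda .$$

*Proof.* Let $\mathcal F$ be the map $X_0\mapsto Y_M$ of (10) when $D$ contains all slots. It is monotone, positively homogeneous and continuous along decreasing sequences. It sends a matrix with range $V$ to one with range $BV$. Write $\Pi=\Pi_{N_S}$. We first show that $\|\mathcal F^T(\Pi)\|=o(\rho^T)$, and may assume $N_S\ne\{0\}$.

The map $\mathcal F$ is continuous on the matrices with range exactly $N_S$. Apply Brouwer's theorem on the positive semidefinite matrices with trace one and range in $N_S$. For each $\delta>0$, it gives such a matrix $X^\delta$ and a number $\mu_\delta>0$ with
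$$\mathcal F(X^\delta+\delta\Pi)+\delta\Pi=\mu_\delta X^\delta .$$
Along a sequence $\delta\downarrow0$, we have $X^\delta\to X$ and $\mu_\delta\to\mu$. For each $\delta'>0$, eventually $X^\delta+\delta\Pi\le X+\delta'\Pi$. Hence $\mu X\le\mathcal F(X+\delta'\Pi)$, and letting $\delta'\downarrow0$ gives $\mu X\le\mathcal F(X)$.

Suppose $\mu>0$. The range $V$ of $X$ then satisfies $V\subseteq BV$, so $BV=V$. Let $d=\dim V$ and $S'=\{r<M:\bar C_rV\ne0\}$. Then $S'\subseteq S$ and $V\subseteq N_{S'}$. Taking determinants on $V$ gives
$$\mu^d\le\det(B|_V)^2\prod_{r\in S'}(1-\nu_r)\le\Gamma_{S'}^d .$$
Thus $\mu<\rho$ in all cases. Fix $\delta$ with $\mu_\delta<\rho$. Since $X^\delta\ge c\Pi$ and $\mathcal F(X^\delta)\le\mu_\delta X^\delta$, the claim follows.

Because $\mathcal F^n(\Pi_N)\le c\Pi$, we have $\|\mathcal F^T(2\Pi_N)\|<\rho^T$ for large $T$. The hypotheses give $P/\lambda\le2\Pi_N+2\varepsilon I$ and $1/\lambda\le\varepsilon$. So $P_{TM}/\lambda$ is bounded by the all-lost recursion started from $2\Pi_N+2\varepsilon I$ with noise covariances $\varepsilon Q$ and $\varepsilon R$. As $\varepsilon\downarrow0$, this bound decreases to $\mathcal F^T(2\Pi_N)$. ∎

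The sharp threshold in (5) destroys Gaussianity, so we first study a modified rule. Let $\xi_j$ be i.i.d. standard normal variables, independent of everything else. For $\delta\in(0,1)$ and a fixed set $J$ of slots, the **blurred loop** $(\delta,J)$ replaces (5) by
$$j\text{ is lost}\iff j\notin J,\quad b_j=0,\quad |\tilde z_j|\le(\eta_j+\delta)\sigma_j,\qquad\text{where } \tilde z_j=z_j+\delta^2\sigma_j\xi_j. \tag{12}$$

**Lemma 2.** Suppose (11) holds. There are $\gamma>0$ and $\vartheta\in(0,1)$ such that
$$U(P)=\|P\|^s(\det P)^\gamma$$
has the following property. For all $\delta,\kappa\in(0,1)$ there are $H$ and $\bar T$ such that every $P\in\mathcal P$ with $\|P\|\ge H$ admits an integer $T=T(P)\in[1,\bar T]$ with
$$\mathbb E\,U(P_{TM})\le\vartheta^TU(P). \tag{13}$$
This holds for every blurred loop $(\delta,J)$ started from $P$ and a Gaussian error with arbitrary mean and covariance at least $\kappa P$. With its own weights $q_j$, the independent-loss model also satisfies (13).

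*Proof.* Since $q_S\le q_{S'}$ for $S'\subseteq S$, condition (11) gives $q_S\bar\Gamma_S^s<1$. Choose $\rho_S>\bar\Gamma_S$, $\gamma$ and $\vartheta$ such that
$$c_1^{\gamma M}\max_S q_S\rho_S^s<\vartheta<1. \tag{14}$$
Suppose the assertion fails for some $\delta,\kappa$. Then there is a sequence $P=P^{(\ell)}\in\mathcal P$ with $\|P\|\ge\ell$ such that, for each $T\le\ell$, (13) fails for some $J$ and some admissible initial law. Limits below are taken as $\ell\to\infty$. All bounds are uniform in $J$ and in the initial law, and the constants $c$ do not depend on $T$ or $\ell$.

*Step 1: The slots with large variance.* Pass to a diagonal subsequence along which each $\bar C_jP\bar C_j'$ is either bounded or tends to infinity. Let $D$ be the set of slots of the second kind. Put $D_T=D\cap[0,TM)$ and $N=\bigcap_{j\notin D}\ker\bar C_j$.

Finitely many vectors $\bar C_j'$ with $j\notin D$ span $N^\perp$, so $\Pi_N^\perp P\Pi_N^\perp$ is bounded. Using also $P\ge c_0I$, we get
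$$P\le2\Pi_NP\Pi_N+cI,\qquad \Pi_NP\Pi_N\le2P+2\Pi_N^\perp P\Pi_N^\perp\le cP. \tag{15}$$
Let $S=\{r<M:\bar C_rB^kN\ne0\text{ for some }k\ge n\}$. Then $B^nN\subseteq N_S$. By the Skolem–Mahler–Lech theorem, $D$ contains all but finitely many slots whose residue modulo $M$ lies in $S$. Therefore
$$\prod_{j\in D_T}q_j\le c\,q_S^T. \tag{16}$$

Fix a large $T$. For large $\ell$, Lemma 1 and Proposition 1 give, for every pattern,
$$U(P_{TM})\le(c_1^{\gamma M}\rho_S^s)^T\Big(\prod_{j<TM}f_j\Big)^\gamma U(P). \tag{17}$$
We also have $\sigma_j^2\ge(\prod_{l<j}f_l)\bar C_jP\bar C_j'$. If some $j\in D_T$ is received, it follows that $\prod_{l\le j}f_l\le R_j/(\bar C_jP\bar C_j')\to0$. Such patterns contribute only $o(U(P))$ to the expectation.

It remains to prove that, for large $\ell$,
$$\Pr\{\text{all slots in }D_T\text{ are lost}\}\le c\,T^{n/2}\prod_{j\in D_T}q_j. \tag{18}$$
Indeed, (14) and (16)–(18) then give (13) for one large $T$ and all large $\ell$, a contradiction. For independent losses, (18) is immediate. The next two steps treat the blurred loop.

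*Step 2: Comparison with the noise-free recursion.* Run (10) with $X_0=P$ and this set $D$. For $j\in D$ we have $\tau_j\to\infty$. Let $\hat P_j$ solve (7) from $P$ with $t_j=\nu_j1_{\{j\in D\}}$. Then $P_j\le\hat P_j$ for every pattern.

Call a sequence of rows $a=a^{(\ell)}$ *small at $j$* if $a\to0$ and $aY_ja'$ is bounded. We claim that $a_1(\hat P_j-Y_j)a_2'\to0$ whenever $a_1,a_2$ are small at $j$. This is trivial for $j=0$.

Assume it for $j$, and let $a_1,a_2$ be small at $j+1$. Then $a_1Q_ja_2'\to0$. The rows $\tilde a_i=a_iA_j$ are small at $j$, because $Y_{j+1}\ge(1-\nu_j)A_jY_jA_j'$. This settles the case $j\notin D$. For $j\in D$, the row $a_3=C_j/\tau_j$ is also small at $j$, and the term subtracted in the update is
$$\nu_j\frac{(\tilde a_1\hat P_ja_3')(a_3\hat P_j\tilde a_2')}{a_3\hat P_ja_3'+R_j/\tau_j^2}.$$
The denominator tends to $a_3Y_ja_3'=1$. Each factor in the numerator differs by $o(1)$ from its bounded counterpart with $Y_j$ in place of $\hat P_j$. This proves the claim. In particular, $\sigma_j\le2\tau_j$ for all $j\in D_T$, all patterns and large $\ell$.

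By the matrix inversion lemma, $X_{TM}^{-1}=P^{-1}+G$, where
$$G=\sum_{j\in D_T}\frac{\nu_j}{1-\nu_j}\frac{\bar C_j'\bar C_j}{\tau_j^2}\to0,\qquad \det(I+G^{1/2}PG^{1/2})=\prod_{j\in D_T}\frac1{1-\nu_j}. \tag{19}$$

*Step 3: The probability of losing $D_T$.* By (15), we can write $e_0=e_0^\circ+\chi$, where $\chi\sim\mathcal N(0,c\,\Pi_NP\Pi_N)$ is independent of $e_0^\circ$. Consider the process that loses every slot in $D$ and follows (12) elsewhere. Since $\bar C_j\chi=0$ for $j\notin D$, induction shows that its pattern does not depend on $\chi$ and that its error is $e_j^\circ+A_{j,0}\chi$, with $e_j^\circ$ independent of $\chi$. The process does not involve $(b_j)_{j\in D}$.

For the blurred loop to lose all of $D_T$, this process must satisfy $b_j=0$ and $|\tilde z_j|\le2(\eta_j+1)\tau_j$ on $D_T$. Condition on everything except $\chi$. Any two values of $\chi$ satisfying these inequalities obey $|G^{1/2}(\chi_1-\chi_2)|^2\le cT$. Thus $G^{1/2}\chi$ must lie in a given ball of radius $c\sqrt T$.

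A Gaussian vector with covariance $\Xi$ lies in a given ball of radius $r\ge1$ with probability at most
$$\prod_l\min\{1,r\lambda_l(\Xi)^{-1/2}\}\le(2r^2)^{n/2}\det(I+\Xi)^{-1/2}.$$
For the covariance $\Xi$ of $G^{1/2}\chi$, (15) and $G\to0$ give $I+G^{1/2}PG^{1/2}\le c(I+\Xi)$. By (19), the conditional probability is at most $cT^{n/2}\prod_{j\in D_T}\sqrt{1-\nu_j}$. The requirements $b_j=0$ contribute the factor $(1-\beta)^{|D_T|}$. This proves (18). ∎

The rate $\vartheta$ does not depend on $\delta$. This allows us to remove the blurring.

**Lemma 3.** Suppose (11) holds. There are $H$, $c$ and $\vartheta_1\in(0,1)$ such that, with $\mathcal E_k=\{\|P_{lM}\|\ge H\text{ for }0\le l\le k\}$,
$$\mathbb E[U(P_{kM});\mathcal E_k]\le c\,\vartheta_1^kU(P). \tag{20}$$
This holds for the closed loop started from any $P\in\mathcal P$ and a Gaussian error with arbitrary mean and covariance at least $P$. With its own weights, the independent-loss model also satisfies (20).

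*Proof.* Consider first a blurred loop $(\delta,J)$, and put $\kappa=\delta^4\min_i\nu_i$. Let $\mathcal G_j$ be generated by $b_l$ and $\tilde z_l$ for $l<j$, together with the received $z_l$ for $l<j$.

The decision (12) is known once $b_j$ and $\tilde z_j$ are observed. By induction, $e_j$ is therefore conditionally Gaussian given $\mathcal G_j$. Its conditional covariance follows the Kalman recursion with measurement variance $R_j$ in a received slot and $R_j+\delta^4\sigma_j^2$ in a lost slot. In both cases this variance is at least $\kappa\tilde R_j$. The Kalman recursion is monotone and jointly homogeneous in the initial and noise covariances. Hence the conditional covariance is at least $\kappa P_j$.

Take $H,\bar T$ from Lemma 2, and apply that lemma conditionally at the frames $k_0=0$, $k_{i+1}=k_i+T(P_{k_iM})$. Stop when $\|P_{k_iM}\|<H$ or $k_i>k-\bar T$. The stopped sequence $\vartheta^{-k_i}U(P_{k_iM})$ is a supermartingale. On $\mathcal E_k$ it stops in $(k-\bar T,k]$, and $U$ grows by at most the factor $c_1^{s+\gamma}$ per slot. Thus, uniformly in $J$, the blurred loop satisfies
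$$\mathbb E[U(P_{kM});\mathcal E_k]\le c\,\vartheta^kU(P). \tag{21}$$
The same stopping argument proves (20) for independent losses.

Now consider the closed loop, and let
$$\mathcal J=\{j<kM:\ \eta_j<|z_j|/\sigma_j\le\eta_j+2\delta\},\qquad E_J=\mathbb E[U(P_{kM});\mathcal E_k,\ \mathcal J=J].$$
We bound $E_J$ in two ways.

First, if $\mathcal J=J$ and $|\xi_j|\le1/\delta$ for all $j<kM$, then (5) and (12) make the same decisions before slot $kM$. The event concerning the $\xi_j$ is independent of the closed loop and has probability at least $(1-\delta^2)^{kM}$. Hence (21) gives
$$E_J\le c(1-\delta^2)^{-kM}\vartheta^kU(P). \tag{22}$$

Second, all slots of $\mathcal J$ are received. Fix a pattern that receives $J$, and run the linear filter with that pattern. Given the earlier received innovations, $z_j$ is Gaussian. Its conditional variance is at least $\sigma_j^2$, because the Kalman covariance based on the received slots alone dominates $P_j$. So $|z_j|/\sigma_j\in(\eta_j,\eta_j+2\delta]$ has conditional probability at most $4\delta/\sqrt{2\pi}\le2\delta$. Conditioning successively on the slots of $J$ and summing over patterns gives $\Pr\{\mathcal J=J\}\le2^{kM}(2\delta)^{|J|}$. With $c_2=(2c_1^{s+\gamma})^M$, we obtain
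$$E_J\le c_2^k(2\delta)^{|J|}U(P). \tag{23}$$

Take the geometric mean of (22) and (23) with weights $1-\epsilon$ and $\epsilon$, and sum over $J$:
$$\sum_JE_J\le c\Big[\vartheta^{1-\epsilon}c_2^{\epsilon}\,(1-\delta^2)^{-M}\big(1+(2\delta)^\epsilon\big)^M\Big]^kU(P).$$
Choose $\epsilon\in(0,1)$ with $\vartheta^{1-\epsilon}c_2^\epsilon<1$. Then choose $\delta$ so small that the bracket is less than one. ∎

**Theorem 1 (Sufficient condition).** Let Assumptions 1 and 2 hold, let $\eta_i>0$ and $\beta,\nu_i\in(0,1)$, and let $s>0$.

1. If (11) holds with $q_j=(1-\beta)\sqrt{1-\nu_j}$, then the closed loop satisfies
$$\sup_j\mathbb E\|P_j\|^s<\infty\qquad\text{and}\qquad\sup_j\mathbb E|x_j-\hat x_j|^{2s}<\infty .$$
2. If (11) holds with the loss probabilities of the independent-loss model, then that model satisfies $\sup_j\mathbb E\|P_j\|^s<\infty$.

*Proof.* Let $\mathcal A_{l,k}$ be the event that $\|P_{lM}\|<H$ and $\|P_{iM}\|\ge H$ for $l<i\le k$. We claim that
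$$\mathbb E[U(P_{kM});\mathcal A_{l,k}]\le c\,\vartheta_1^{k-l}. \tag{24}$$
For $k-l\le n$, this follows from Proposition 1. Otherwise, condition on the history up to slot $lM$, with $\|P_{lM}\|<H$. During the next window the covariances and gains are uniformly bounded. For independent losses, Lemma 3 applied at the end of this window gives (24).

For the closed loop, fix a pattern on the window. The linear filter with that pattern ends with a Gaussian error whose covariance lies between $\Sigma_*$ and $cI$. The lower bound holds because $\Sigma_*$ is the optimal covariance. Enlarge $c$ so that also $cI\ge P_{(l+n)M}$. The error density is at most a constant times the Gaussian density with the same mean and covariance $cI$.

Summing over the finitely many patterns, we see that the conditional law of $(e_{(l+n)M},P_{(l+n)M})$ is dominated by a constant times a sum of initial laws covered by Lemma 3. Since $(e_j,P_j)$ is a periodic Markov chain, (24) follows.

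The events $\mathcal E_k,\mathcal A_{0,k},\dots,\mathcal A_{k,k}$ partition the sample space, and $U(P)\ge c\|P\|^s\ge c'$ on $\mathcal P$. Summing (20) and (24) and using Proposition 1 gives $\sup_j\mathbb E\|P_j\|^s<\infty$. It also gives, for $0\le\ell\le k$,
$$\Pr\{\|P_{iM}\|\ge H\text{ for all }k-\ell\le i\le k\}\le c\,\vartheta_1^\ell. \tag{25}$$

It remains to bound the true error. Put $\hat\Phi_{k,j}=P_k^{-1/2}\Phi_{k,j}P_j^{1/2}$, which has norm at most one. If a window runs from $j$ to $k$, then (9) gives
$$P_k-\Phi_{k,j}P_j\Phi_{k,j}'\ge\Sigma_*. \tag{26}$$
Indeed, the left side is the error covariance of a linear filter with zero initial error and measurement variances at least $R_l$. If $\|P_j\|<H$, then $P_k$ is bounded, so (26) gives $\|\hat\Phi_{k,j}\|\le1-c$.

Split an interval of $\ell$ slots into about $\sqrt\ell$ pieces of about $\sqrt\ell$ slots each. By (25), every piece contains such a window, except with probability at most $ce^{-c'\sqrt\ell}$. Hence $\mathbb E\|\hat\Phi_{j+\ell,j}\|^r\le ce^{-c'\sqrt\ell}$ for $r\ge1$, uniformly in $j$. By Proposition 1,
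$$u_k=\hat\Phi_{k,0}u_0+\sum_{j<k}\hat\Phi_{k,j+1}\zeta_j .$$
The Minkowski and Cauchy–Schwarz inequalities now give $\sup_k\mathbb E|u_k|^r<\infty$ for every $r\ge1$.

Finally, $|e_k|^2\le\|P_k\|\,|u_k|^2$. Condition (11) also holds for some $s'>s$, so $\mathbb E\|P_k\|^{s'}$ is bounded. Hölder's inequality completes the proof. ∎

*Example:* Let $m=2$ and $A=\mu O$, where $\mu>1$ and $O$ is orthogonal. Suppose that no ratio of distinct eigenvalues of $O$ is a root of unity, and that each row of $C$ alone gives an observable pair. Take $\beta=1/2$, $\eta_0=\eta_1=1$ and $\nu$ from (8).

Only $S=\{0,1\}$ has $N_S\ne\{0\}$, and $\Gamma_S=\mu^2(1-\nu)^{2/n}$. For $s=1$, condition (11) reads $\mu q(1-\nu)^{1/n}<1$.

The parameter $\lambda$ of [1] satisfies $1-\lambda=(1-\beta)\psi(1-\nu)$. The sufficient condition of [1] yields a positive definite fixed point of the MARE. Taking determinants there forces $\mu^n(1-\lambda)\le1$. The necessary condition of [1] is $\mu(1-\lambda)\le1$. The resulting thresholds for $\mu$, rounded to two decimals, are as follows.

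| Condition | $n=1$ | $n=4$ |
|---|---|---|
| Sufficient condition of [1] (at most) | 10.06 | 1.78 |
| Necessary condition of [1] | 10.06 | 10.06 |
| (11), independent-loss model of [1] | 10.06 | 3.99 |
| (11), closed loop | 12.73 | 5.05 |

Theorem 2 below shows that the last two rows are exact.

We turn to necessity. Suppose that (11) fails for some $s$, and put
$$s^*=\min_{S:\,\Gamma_S>1}\frac{\log(1/q_S)}{\log\Gamma_S}\in(0,s].$$
Fix a minimizer $S$, and write $\Gamma=\Gamma_S$ and $\alpha_l=\alpha_{S,l}$. Then $q_S=\Gamma^{-s^*}$. For $S'\subseteq S$ we have $q_{S'}\ge q_S$ and $q_{S'}\Gamma_{S'}^{s^*}\le1$, so $\bar\Gamma_S=\Gamma$.

Let $d$ be the largest maximizer in (3). Comparing $d$ with $d\pm1$ gives
$$\alpha_{d+1}^2<\Gamma\le\alpha_d^2, \tag{27}$$
where $\alpha_{d+1}=0$ if $d=\dim N_S$. The second inequality is immediate when $d=1$. Let $V$ be the real spectral subspace of $B|_{N_S}$ belonging to the $d$ largest moduli.

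From now on, $D$ is the set of slots with residue in $S$, and the other slots are called *free*. We have $\bar C_rV\ne0$ for every $r\in S$. Otherwise $V\subseteq N_{S\setminus\{r\}}$, which would give $\Gamma_{S\setminus\{r\}}>\Gamma$.

Run (10) from $X_0=c_0\Pi_V$. In free slots $C_jY_j=0$, so no update changes $Y_j$ there. By monotonicity, as long as the slots of $D$ are lost,
$$Y_j\le P_j,\qquad \det(Y_{kM}|_V)=c_0^d\,\Gamma^{dk},\qquad \|P_{kM}\|\ge c_0\Gamma^k. \tag{28}$$

The **forced loop** loses every slot in $D$ and follows (5) in free slots. Divide time into consecutive windows. Call a window *good* if $b_j=1$ in all its free slots, and let $\varpi>0$ be the probability of this event. Let $\Omega_\Lambda$ be the event that:

- for every $l\ge1$, the number of good windows among the first $l$ differs from $\varpi l$ by at most $\Lambda l^{2/3}$;
- $|w_j|\le\Lambda(1+j)$ for all $j$, and $|v_j|\le\Lambda(1+j)$ for all free $j$.

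By Hoeffding's inequality and Gaussian tail bounds, $\Pr(\Omega_\Lambda)\to1$ as $\Lambda\to\infty$.

For quantities indexed by $k$, or by $j\le k$, write $X\lesssim Y$ if $X\le c_\epsilon e^{\epsilon k}Y$ for every $\epsilon>0$. Here $c_\epsilon$ depends only on $\epsilon$, $\Lambda$ and the model. Put $\omega=\Gamma^{1/(2M)}>1$. The next lemma shows that a shift of the initial error along $V$ makes the error of the forced loop grow strictly more slowly than the thresholds on $D$.

**Lemma 4.** There is $\omega_1\in(1,\omega)$ with the following property. Start the forced loop from $P\in\mathcal P$ and $e_0$ with $\|P\|,|e_0|\le\Lambda$. On $\Omega_\Lambda$ there is $\chi^*\in V$ such that
$$|e_k+A_{k,0}\chi^*|\lesssim\omega_1^k\quad(k\ge0),\qquad\qquad \omega^k\lesssim\sigma_k\quad(k\in D). \tag{29}$$

*Proof. Step 1: The part of the state seen by the free slots.* Let
$$N^j=\{x: C_lA_{l,j}x=0\text{ for all free }l\ge j\}.$$
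These subspaces are $M$-periodic, with $N^0=N_S$ and $A_jN^j\subseteq N^{j+1}$. Choose periodic matrices $W_j$ with orthonormal rows and kernel $N^j$. They may have no rows, in which case the statements about them are void. The vector $\bar x_j=W_jx_j$ satisfies
$$\bar x_{j+1}=\bar A_j\bar x_j+W_{j+1}w_j,\qquad \bar A_j=W_{j+1}A_jW_j',$$
and free measurements depend on the state only through $\bar x_j$.

Fix the realized pattern and take its auxiliary model, with zero mean. In that model, consider the Kalman filter for $\bar x_j$ that uses only free slots. Denote its error, covariance and error transition matrices by $\bar e_j$, $\bar P_j$ and $\bar\Phi_{k,j}$. Then $\bar P_j\ge W_jP_jW_j'\ge c_0I$.

In a good window all free slots are received. By (2), their noise-free outputs determine $\bar x$ at the start of the window. So $\bar P\le cI$ at its end, whatever happened earlier. The argument for (26), with $W_0\Sigma_*W_0'$ on the right, shows that the normalized transition matrix across this window has norm at most $1-c$.

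On $\Omega_\Lambda$, the interval $[j,k]$ contains at least $c(k-j)-c'(1+k)^{2/3}$ good windows. Between good windows, $\bar P$ grows at most exponentially. Hence, for some $\theta\in(0,1)$,
$$\|W_kP_kW_k'\|\le\|\bar P_k\|\lesssim1,\qquad \|\bar\Phi_{k,j}\|\lesssim\theta^{k-j}. \tag{30}$$

*Step 2: Growth of the covariance.* Take any $\rho>\Gamma$, and let $T,\varepsilon$ be given by Lemma 1 with $N=N_S$. Apply that lemma successively at the frames $lT$, with $\lambda=c\rho^{lT}$. For large $c$, its second hypothesis holds for all $l$ by (30), and its first holds by induction. Since $\rho>\Gamma$ was arbitrary,
$$\|P_k\|\lesssim\omega^{2k}. \tag{31}$$
By (28), the smallest eigenvalue of $Y_{kM}|_V$ is at least $c_0^d\Gamma^{dk}/\|P_{kM}\|^{d-1}$. For $r\in S$, we have $\sigma_{kM+r}^2\ge c\,\bar C_rY_{kM}\bar C_r'$ and $\bar C_rV\ne0$. Together with (31), this proves the second bound in (29).

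*Step 3: Cross-covariances.* We show that, for some $\omega_1\in(1,\omega)$,
$$\|P_kW_k'\|\lesssim\omega_1^k. \tag{32}$$
Fix $k$. In the auxiliary model, put $h_j=\mathbb E[x_j\bar e_k']$ and $\Theta_j=\Phi_{k,j+1}L_j$. The full Kalman error $x_k-\sum_{j<k}\Theta_jy_j$ is orthogonal to all past measurements. The error $\bar e_k$ is orthogonal to the past free measurements and to the measurement noises on $D$. Therefore
$$P_kW_k'=h_k-\sum_{j\in D,\,j<k}\Theta_jC_jh_j. \tag{33}$$
Split $h_j=h_j^\parallel+h_j^\perp$ with $h_j^\perp=W_j'W_jh_j$. Put $\Delta_0=h_0^\parallel$ and
$$\Delta_{j+1}=h_{j+1}^\parallel-A_jh_j^\parallel=A_jh_j^\perp-h_{j+1}^\perp+\mathbb E[w_j\bar e_k'].$$
The columns of $\Delta_j$ lie in $N^j$, and $h_j^\parallel=\sum_{l\le j}A_{j,l}\Delta_l$. The covariances of $\bar e_k$ with $\bar x_j$, $w_j$ and $x_0$ are $\bar\Phi_{k,j}\bar P_j$, $\bar\Phi_{k,j+1}W_{j+1}Q_j$ and $\bar\Phi_{k,0}W_0P$, respectively. So (30) gives
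$$\|h_j^\perp\|+\|\Delta_j\|\lesssim\theta^{k-j}.$$

Telescoping yields $\Phi_{k,l}=A_{k,l}-\sum_{j=l}^{k-1}\Theta_jC_jA_{j,l}$. When this identity is applied to $\Delta_l$, the free terms vanish. Thus (33) becomes
$$P_kW_k'=h_k^\perp+\sum_{j\le k}\Phi_{k,j}\Delta_j-\sum_{j\in D,\,j<k}\Theta_jC_jh_j^\perp. \tag{34}$$
By (9), $\Phi_{k,j}P_j\Phi_{k,j}'\le P_k$ and $\tilde R_j\Theta_j\Theta_j'\le P_k$. Since $\tilde R_j\ge c\sigma_j^2$ on $D$, Step 2 gives $\|\Phi_{k,j}\|\lesssim\omega^k$ for all $j$, and $|\Theta_j|\lesssim\omega^{k-j}$ for $j\in D$. The telescoping identity then also gives $\|\Phi_{k,j}\Delta_j\|\lesssim c_3^{k-j}\|\Delta_j\|$, where $c_3=\max\{\omega,\|A\|\}$.

Consequently, for any $a\in(0,1)$, every term with index $j$ in (34) is
$$\lesssim\theta^{k-j}\min\{\omega^k,c_3^{k-j}\}\le(\theta c_3^a)^{k-j}\omega^{(1-a)k}.$$
Choose $a$ so small that $\theta c_3^a\le1$ and that $\omega_1=\omega^{1-a}$ satisfies $\omega_1^M>\alpha_{d+1}$. The latter is possible by (27). Summing proves (32).

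*Step 4: The actual error.* Put $Z_j=W_jP_jW_j'$. In a free slot, the pair $(W_je_j,Z_j)$ follows (4)–(7) for the reduced system. By the proof of Proposition 1(4), $|Z_j^{-1/2}W_je_j|$ increases there by at most $c(1+j)$.

For $j\in D$, we have $W_{j+1}e_{j+1}=\bar A_jW_je_j+W_{j+1}w_j$ and
$$Z_{j+1}\ge(1-\epsilon_j)\bar A_jZ_j\bar A_j',\qquad \epsilon_j=\nu_j|Z_j^{-1/2}W_jP_jC_j'|^2/\sigma_j^2\le\nu_j .$$
By (32) and Step 2, $\epsilon_j$ decays exponentially, so $\prod_{j\in D}(1-\epsilon_j)\ge c$. It follows that $|Z_k^{-1/2}W_ke_k|\le c(1+k)^2$. By (30), $|W_ke_k|\lesssim1$. In free slots $C_k=C_kW_k'W_k$, so $|z_k|\lesssim1$ and, by (32), $|K_k|\lesssim\omega_1^k$. Hence, in every slot,
$$|e_{k+1}-A_ke_k|\lesssim\omega_1^k. \tag{35}$$

Put $\hat e_k=\Pi_{N_S}e_{kM}$ and $r_k=\hat e_{k+1}-B\hat e_k\in N_S$. Then $|r_k|\lesssim\omega_1^{kM}$. Let $\Psi$ be the spectral projector of $B|_{N_S}$ onto $V$, and define
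$$\chi^*=-\Psi\hat e_0-\sum_{l\ge0}(B|_V)^{-l-1}\Psi r_l .$$
Then
$$\hat e_k+B^k\chi^*=B^k(I-\Psi)\hat e_0+\sum_{l<k}B^{k-l-1}(I-\Psi)r_l-\sum_{l\ge k}(B|_V)^{k-l-1}\Psi r_l .$$
Since $\alpha_{d+1}<\omega_1^M<\alpha_d$, the series converge and the right side is $\lesssim\omega_1^{kM}$. With $|W_ke_k|\lesssim1$ and (35), this proves the first bound in (29). ∎

Let $\mathcal I_j$ be generated by the pattern and the received measurements before slot $j$. These data also determine the power levels that were used.

**Theorem 2 (Necessary condition).** Let Assumptions 1 and 2 hold, let $\eta_i>0$ and $\beta,\nu_i\in(0,1)$, and let $s>0$.

1. If (11) fails with $q_j=(1-\beta)\sqrt{1-\nu_j}$, then in the closed loop, for every sequence of $\mathcal I_j$-measurable estimates $\check x_j$,
$$\mathbb E\|P_{kM}\|^s\to\infty\qquad\text{and}\qquad\mathbb E|x_{kM}-\check x_{kM}|^{2s}\to\infty .$$
2. If (11) fails with the loss probabilities of the independent-loss model, then $\mathbb E\|P_{kM}\|^s\to\infty$ in that model.

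*Proof.* Put $\Upsilon_j=\min\{\|P_j\|,|x_j-\check x_j|^2\}$ in case 1, and $\Upsilon_j=\|P_j\|$ in case 2. It suffices to prove
$$\Pr\{\Upsilon_{(l+n+k)M}\ge c\Gamma^k\}\ge c'q_S^k=c'\Gamma^{-ks^*}\qquad\text{for all }k,l\ge0. \tag{36}$$
Indeed, summing over the levels $k\le K-n$ then gives $\mathbb E\Upsilon_{KM}^{s^*}\ge c(K-n)$, and $s\ge s^*$. In case 2, (36) follows from (28), because the slots of $D$ in the last $k$ frames are all lost with probability $q_S^k$.

Consider case 1. Theorem 1 applies to exponents below $s^*$. So $(e_{lM},P_{lM})$ lies in a fixed bounded set with probability at least $1/2$. Independently, $b_j=1$ throughout the next window with probability $\beta^{nM}$. Condition on these two events, and restart the clock at the end of that window. The new initial matrix is bounded, and the new initial error has a bounded second moment.

Given the history up to the start of that window and all its measurements, the new initial state is Gaussian with covariance $\Sigma_*>0$. Enlarging the probability space if necessary, write it as $x_0^\circ+\chi$, where $\chi\sim\mathcal N(0,c\Pi_V)$ is independent of $x_0^\circ$ and these data. Put $e_0^\circ=e_0-\chi$. For a large fixed $\Lambda$, the hypotheses of Lemma 4 for $e_0^\circ$ and the event $\Omega_\Lambda$ hold together with probability at least $1/2$. Work on this event, and let $e_j^\circ$ and $\chi^*$ be the error and the shift of that lemma.

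The forced loop started from $e_0$ has error $e_j^\circ+A_{j,0}\chi$, because $V\subseteq N_S$. Its pattern and received data do not depend on $\chi$ or on $(v_j,b_j)_{j\in D}$. Neither does the value $\check x^\circ$ that the estimator $\check x_{kM}$ takes on those data. Condition on everything except $\chi$ and $(v_j,b_j)_{j\in D}$.

Let $\eta=\min_i\eta_i$, take $X_j$ as in (28), and define
$$\mathcal O=\{\tfrac{\eta}{2}X_{kM}^{1/2}y:\ |y|\le1\}\subseteq V.$$
This ellipsoid is bounded uniformly in $k$. The $d$-dimensional volumes of $\mathcal O$ and $B^k\mathcal O$ are
$$c\prod_{r\in S}(1-\nu_r)^{k/2}\qquad\text{and}\qquad c\,\Gamma^{dk/2}.$$
Since $X_{kM}\le X_j$ and $Y_j\le P_j$, we have $|\bar C_jo|\le\eta\sigma_j/2$ for all $o\in\mathcal O$ and $j<kM$.

The vector $x_{kM}-\check x^\circ$ equals a fixed vector plus $B^k\chi$. For small $c$, it therefore has squared norm at least $c\Gamma^k$ on a subset $\mathcal O'$ of $\chi^*+\mathcal O$ with at least half its volume. By (29), $\chi^*$ is uniformly bounded. So the density of $\chi$ on $V$ is bounded below on $\mathcal O'$, and
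$$\Pr\{\chi\in\mathcal O'\}\ge c\prod_{r\in S}(1-\nu_r)^{k/2}. \tag{37}$$

Next consider the conditionally independent events
$$|C_j(e_j^\circ+A_{j,0}\chi^*)+v_j|\le\eta\sigma_j/2,\qquad j\in D. \tag{38}$$
By (29) and $\omega_1<\omega$, their failure probabilities are bounded by a fixed summable sequence. Each also has a fixed positive lower bound on its probability, because $\sigma_j^2\ge R_j$. So they all occur with probability at least $c$. Finally, $b_j=0$ for all $j\in D\cap[0,kM)$ with probability $(1-\beta)^{k|S|}$.

These requirements on $\chi$, $(v_j)$ and $(b_j)$ are conditionally independent, so they hold together with probability at least $cq_S^k$. When they do, $b_j=0$ and $|z_j|\le\eta\sigma_j$ for all $j\in D\cap[0,kM)$. The closed loop then coincides with the forced loop for $k$ frames. In particular, $\check x_{kM}=\check x^\circ$, and (28) gives $\|P_{kM}\|\ge c_0\Gamma^k$. This proves (36). ∎

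**Remark 1.** For the choice (8), we have $\sqrt{1-\nu_i}<\psi_i$. To see this, let $\phi$ be the standard normal density, so that $\psi(1-\nu)=\int_{-\eta}^\eta x^2\phi(x)\,dx$. The function $\psi^3-\int_{-\eta}^\eta x^2\phi(x)\,dx$ vanishes at $\eta=0$ and as $\eta\to\infty$. Its derivative $2\phi(\eta)(3\psi^2-\eta^2)$ is first positive and then negative, because $\psi/\eta$ decreases from $\sqrt{2/\pi}$ to $0$. Hence the function is positive.

The hypothesis of Theorem 1 in [1] bounds $\mathbb EP_j$ in the independent-loss model with $q_i=(1-\beta)\psi_i$. By Theorem 2, it implies (11) with $s=1$ for these weights, and therefore also for the smaller closed-loop weights. So Theorem 1 above covers every system covered by the sufficient condition of [1]. The example shows that the inclusion is strict. It also shows that the closed loop can be mean square stable when the necessary condition of [1] fails.

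## V. Concluding Remarks

Under Assumptions 1 and 2 and the network model of Section III, condition (11) decides exactly which moments of the true error of the power-scheduled sequential Kalman filter are bounded. The Gaussian approximation gives a condition of the correct form, but with the weight $(1-\beta)\psi_i$ in place of $(1-\beta)\sqrt{1-\nu_i}$. For the given scheduler, the filter (6) has the same stability region as the best estimator based on the received data.

The results concern boundedness of moments. They do not assert convergence of the MARE, which can diverge inside the stability region. The test involves $2^{pm}$ subsets, and no claim of computational efficiency is made. Channels with memory and unreliable feedback are not covered.
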